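# Signs without Initialization: Local Minima of Regularized Sign Agnostic Learning with Vector Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign agnostic learning (SAL) fits the absolute value of a network to an unsigned distance, and leaves the choice of signs to the initialization. We prove that a constant number of extra outputs can take over this role. We fit the Euclidean norm of a network with $k$ outputs, using the squared population loss on a periodic box and a quadratic regularizer of second order. This covers Laplace-kernel Fourier features and wide linearized ReLU networks with weight decay.

For arbitrary data, once $k$ exceeds a constant of the model class, every local minimum has loss within a factor $1+O(1/k)$ of the global minimum of the scalar loss. For the Fourier model with uniform sampling and small weight decay, twenty outputs suffice at every resolution.

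We then study the truncated distance to an arbitrary triangle soup, in a specified fine-scale limit. If the soup bounds a solid, of any topology, all normalized local minima converge in $L^2$ to its inside/outside function, up to a rotation of the outputs. Holes and ghost triangles cause an explicitly bounded error. With one output, in the same limit, every labeling of the cells of the soup is a limit of local minima, including the unsigned labeling.

## 1. Introduction

Raw scans tell us where a surface is, but not which side of it is the inside. Atzmon and Lipman [2] showed that a network $f$ can nevertheless learn a signed implicit function, by regressing $|f|$ against an unsigned distance $h$.

The difficulty is that $|f|$ is unchanged when $f$ flips sign on a region enclosed by the data. An energy barrier separates the different choices, and SAL selects among them by starting from a sphere. This raises the question of whether a sign agnostic loss can determine the signs by itself, for shapes with cavities, nested parts, holes and spurious triangles.

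We give a positive answer for regularized losses. Replace $f$ by a map $F$ into $\mathbb R^k$, and the absolute value by the Euclidean norm. A region can now change sign by rotating. We show that boundedly many outputs suffice, independently of the shape and the resolution. All results concern the squared population loss on a periodic box and the second order models of Section 3.

- **Arbitrary data.** In these models, for $k$ above a constant, every local minimum is within a factor $1+O(1/k)$ of the best scalar fit (Theorem 1).
- **Triangle soups.** For truncated distances, in the limit (7), local minima come within a constant factor of the best piecewise smooth field for an explicit geometric energy (Theorem 3). They reproduce every polyhedral solid in volume, and are stable under holes and ghost triangles (Corollary 1).
- **One output.** In the same limit, the scalar loss has a local minimum for every labeling of the cells (Proposition 2).
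- **Training.** With fixed features and a slightly smoothed norm, gradient descent reaches points with these guarantees from almost every initialization (Theorem 4).

## 2. Previous work

### 2.1. Surfaces from unsigned data

**Neural implicit surfaces.** The theory in [2] constructs the spherical initialization and shows that a plane is reproduced by some critical point. Gropp et al. [10] prove convergence of an eikonal loss for linear models. SALD [3] proves a minimal length property for a class of plane curves. Lipman [15] proves $\Gamma$-convergence of a phase transition loss, which describes its global minimizers. Our statements concern all local minima. Vector outputs appear in [24], where their direction is supervised. Here only their norm is.

**Signing a soup.** Mullen et al. [19] sign an unsigned distance in several stages. Takayama et al. [21] orient a soup by minimizing the Dirichlet energy of its winding number over discrete choices. Our limit energy (8) is a relative of theirs.

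### 2.2. Over-parameterized landscapes

**Phase retrieval.** Replacing signs by unit vectors is the relaxation of Goemans and Williamson [9], in the low rank form of Burer and Monteiro [7]. Eliminating the linear weights is the PhaseCut reduction [23].

The closest work is by McRae [16], who studies the finite-sample version of our loss with a ridge penalty. He proves recovery at constant rank for Gaussian and sub-Gaussian measurements. For general features, his Theorem 2 with its free matrix set to zero gives an additive gap of order $\|h\|^2/k$; see also [18]. If $h$ is the modulus of a smooth function, the optimal loss is of the order of the weight decay. An additive bound then needs $k$ of the order of the inverse weight decay to give a constant factor.

**Synchronization.** Exact landscape results need a rank of order the square root of the number of variables [5], or a rank above a condition number [14, 20]. Constant rank suffices for nonnegative couplings [17], as it does for harmonic maps into spheres [13]. We use the averaged second variation from these works. However, nonnegative couplings always favor the unsigned solution. The new ingredient is an inequality for second differences, whose couplings have both signs.

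## 3. Sign agnostic learning with $k$ outputs

We work on $\mathbb T=\mathbb R^3/\mathbb Z^3$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the norm of $L^2(\mathbb T)$. A *unit field* is a measurable map from $\mathbb T$ to the unit sphere of some Euclidean space.

Let $h\ge0$ be bounded and measurable. Let $D$ be a distribution with density between constants $\mu_->0$ and $\mu_+$. Gaussians of fixed width centered on the data are an example. The network is $F(x)=W\phi(x)$, with bounded measurable features $\phi:\mathbb T\to\mathbb R^m$ and $W\in\mathbb R^{k\times m}$. The loss is

$$
\mathrm{loss}_k(W)=\mathbb E_{x\sim D}\big(|F(x)|-h(x)\big)^2+R(W). \tag{1}
$$

Here $R$ is a positive definite quadratic form on $\mathbb R^m$, summed over the rows of $W$. For $k=1$ this is the squared SAL loss with a regularizer.

**1D example.** Take $h(x)=|x|$. Let $F(x)=|x|(1,0)$ for $x>0$ and $F(x)=|x|(\cos t,\sin t)$ for $x<0$. As $t$ goes from $0$ to $\pi$, the unsigned solution turns into the signed one. The data term stays zero, while the jump in slope decreases from $2$ to $0$.

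**Second order models.** The cost of ordinary regression to a scalar or vector target $U$ is the quadratic form

$$
B(U)=\min_W\big\{\mathbb E_{x\sim D}|W\phi(x)-U(x)|^2+R(W)\big\}. \tag{2}
$$

It is additive over components, and $0\le B(U)\le\mu_+\|U\|^2$.

Fix a scale $\eta\in(0,1]$. Let $y$ be a standard Gaussian vector in $\mathbb R^3$ multiplied by $\eta\sqrt Z$, where $Z$ is an independent exponential variable of mean one. Put

$$
\delta U=U(x+y)-U(x),\qquad \delta^2U=U(x+y)-2U(x)+U(x-y),
$$

$$
D_1(U)=\mathbb E_y\|\delta U\|^2,\qquad D_2(U)=\mathbb E_y\|\delta^2U\|^2. \tag{3}
$$

**Definition 1.** A model is *of second order*, with parameters $a,\beta,\varsigma\ge0$, $c>0$ and $\kappa\ge1$, if for all $U$

$$
cD_2(U)-\varsigma\|U\|^2\le B(U)-\beta\|U\|^2-aD_1(U)\le\kappa cD_2(U)+\varsigma\|U\|^2. \tag{4}
$$

This condition does not involve $h$.

**Neural architectures.** We verify it in three cases.

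**(A) Fourier features [22] with weight decay.** Let $D$ be uniform and $R(W)=\lambda|W|^2$, with $0<\lambda\le1/2$. For a bandwidth $\ell\in(0,1]$, set
$$\eta^4=\frac{\lambda\ell^4}{1+\lambda},\qquad a=\frac{2\sqrt\lambda}{(1+\lambda)^{3/2}}.$$
The features are the real orthonormal Fourier modes of frequency $\xi\in2\pi\mathbb Z^3$, $|\xi|\le\eta^{-2}$, each divided by $1+\ell^2|\xi|^2$. Their kernel is a truncation of the periodic Laplace kernel.

**(B) A linearized ReLU MLP.** Feed $(\cos2\pi x_i,\sin2\pi x_i)_{i\le3}/\sqrt3$ to a ReLU MLP with biases and any fixed positive number of hidden layers, parameterized as in [8]. Let $\phi$ be its parameter gradient at initialization. Assume that the integral operator with kernel $\phi(x)\cdot\phi(x')$ is within $\eta^8$, in operator norm, of its infinite width limit [11]. Take $R=\eta^4|W|^2+aD_1(F)$. The case $a=0$ is plain weight decay.

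**(C) A network with all layers trained.** Let $\phi$ be the last hidden layer of any network that is $C^2$ on $\mathbb T$, together with a skip connection from the Fourier modes $|\xi|\le\eta^{-2}$. Take
$$R=aD_1(F)+\eta^4(\|F\|^2+\|\Delta F\|^2).$$
A local minimum in all the weights is a local minimum in $W$. We apply our results to the features at that point, after passing to a basis of their span.

**Proposition 1.** *There are positive constants $a_0,c,\kappa,C$, depending only on $\mu_\pm$ and, in (B), on the limiting kernel, with the following property. For $a\le a_0$, the models (A)–(C) are of second order with $\beta\le a^2$ and $\varsigma=C\eta^4$, and $B(U)\ge\eta^4\|U\|^2/C$. In (A), and in (C) with uniform $D$, one may take $\kappa=2.26$.*

## 4. Local minima

Let $\mathrm{opt}=\min\mathrm{loss}_1$ be the global minimum of the scalar loss, with the same features and regularizer.

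**Theorem 1.** *Consider a second order model and $k\ge1+8.4\kappa$. For every bounded measurable $h\ge0$, every local minimum $W$ of (1) satisfies*

$$
\mathrm{loss}_k(W)\le\mathrm{opt}+\frac{C\kappa}{k}\big(\mathrm{opt}+\varsigma\|h\|^2\big), \tag{5}
$$

*where $C$ is an absolute constant. In the models of Proposition 1 the right side is $(1+O(1/k))\,\mathrm{opt}$, uniformly in $h$, $\eta$ and $a$. When $\kappa=2.26$, every $k\ge20$ is allowed.*

The second variation at a local minimum with direction $u=F/|F|$ compares $u$ with a competitor $v$ and with the product $v\otimes u\otimes u$. The next theorem controls this product. Define

$$
\varrho(x,y)=\min_{s,s'\in\{\pm1\}}|s\,h(x+y)-2h(x)+s'h(x-y)|.
$$

**Theorem 2.** *For every $h\ge0$ and all unit fields $u,v$, at every $(x,y)$,*

$$
|\delta^2(h\,v\otimes u\otimes u)|^2\le8.2\,|\delta^2(hu)|^2+C\big(|\delta^2(hv)|^2+\varrho^2\big), \tag{6}
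$$

*with an absolute constant $C$.*

No smoothness or lower bound on $h$ is needed. This matters because the signs are decided exactly where $h$ vanishes. All proofs are in the appendix.

## 5. Properties

### 5.1. Surface reproduction

Let $\mathcal X\subset\mathbb T$ be any finite union of nondegenerate triangles. Let $A$ be its area and $d$ the distance to it. Fix a concave nondecreasing $C^2$ function $\psi$ with $\psi(t)=t$ for $t\le1/2$ and $\psi(t)=1$ for $t\ge2$. We use the truncated distance $h=r\psi(d/r)$. It equals the $L^2$ distance of [2] near the data, and $h/r$ tends to their $L^0$ distance as $r\to0$.

**The limit.** Fix $\Lambda>0$. For integers $M\to\infty$, set

$$
a=M^{-2},\qquad r=M^{-3},\qquad\eta=M^{-7}/\Lambda. \tag{7}
$$

Take second order models with these $a$ and $\eta$, with fixed $\mu_\pm,c,\kappa$, and with $\beta\to0$ and $\varsigma=O(\eta^4)$. Each of (A)–(C) provides such a sequence. In (A) one only has to choose the bandwidth and the weight decay.

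The training target may be any $\tilde h\ge0$ with $\sup|\tilde h-h|\le\eta^3$. For instance, it may be computed from a point cloud within Hausdorff distance $\eta^3$ of $\mathcal X$.

**The energy.** For a unit field $v\in H^1(\mathbb T\setminus\mathcal X)$, with traces $v^\pm$ on the two sides of each triangle, put

$$
J(v)=\Lambda\int_{\mathbb T\setminus\mathcal X}|\nabla v|^2+\int_{\mathcal X}|v^++v^-|^2. \tag{8}
$$

This requires no orientation. Let $J^*$ be the infimum of $J$ over unit fields, in any dimension, that are $C^2$ off $\mathcal X$ with bounded first and second derivatives.

**Theorem 3.** *In this setting, fix $k\ge1+8.4\kappa$ and let $F_M$ be arbitrary local minima. Then $F_M/r$ is precompact in $L^2$. Every limit $u$ as $M\to\infty$ is a unit field in $H^1(\mathbb T\setminus\mathcal X)$, and*

$$
J(u)\le CJ^*,
$$

*where $C$ depends only on $c$ and $\kappa$.*

To obtain a scalar implicit function, take $f_M=z\cdot F_M$ with $z\sim\mathcal N(0,I_k)$. This is the hyperplane rounding of [9]. Below, a *solid* $\Omega$ is a finite union of tetrahedra, and $\sigma$ equals $-1$ on $\Omega$ and $1$ outside.

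**Corollary 1.** *Under the assumptions of Theorem 3, the following hold with $C=C(c,\kappa)$.*

*(i) If $\mathcal X=\partial\Omega$, then $\min_{|e|=1}\|F_M/r-\sigma e\|\to0$.*

*(ii) For any soup, fix a convergent subsequence. For almost every $z$, the sets $\{f_M<0\}$ converge in volume to a set of finite perimeter. Its reduced boundary $\Gamma$ satisfies*

$$
\mathbb E\,\mathrm{Area}(\mathcal X\setminus\Gamma)\le C\sqrt{AJ^*},\qquad\mathbb E\,\mathrm{Area}(\Gamma\setminus\mathcal X)\le C\sqrt{J^*/\Lambda}.
$$

*(iii) Let $\mathcal S=\partial\Omega$. Suppose the holes $\mathcal S\setminus\mathcal X$ are covered by finitely many open balls $\mathcal B_j$ of radii $\rho_j<1/4$. Put*

$$
\mathrm{def}=\Lambda\sum_j\rho_j+\mathrm{Area}\Big(\mathcal S\cap\bigcup_j2\mathcal B_j\Big)+\mathrm{Area}(\mathcal X\setminus\mathcal S).
$$

*Then $J^*\le C\,\mathrm{def}$, and*

$$
\mathbb E\,\mathrm{Area}(\Gamma\,\triangle\,\mathcal S)\le\mathrm{def}+C\sqrt{(A+1/\Lambda)\,\mathrm{def}}.
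$$

The constants do not depend on the genus, the number of components or the thickness of the solid.

Suppose that deleting a fraction $\alpha$ of the area of $\mathcal X$ leaves the boundary of a solid. Then $\Gamma$ misses an expected fraction $O(\sqrt\alpha)$ of $\mathcal X$. Finding the best deletion is a maximum cut problem on the cells of the soup; compare [4]. The square root is the order of the guarantee in [9].

### 5.2. One output

**Proposition 2.** *Consider the limit of Section 5.1 with $k=1$. Let $s:\mathbb T\setminus\mathcal X\to\{\pm1\}$ be any locally constant function. There are local minima $f_M$ with $f_M/r\to s$ in $L^2$.*

Thus the regularizer alone does not select the signs. A soup with $n$ cells has at least $2^n$ scalar local minima for large $M$.

### 5.3. Convergence of gradient descent

For $\nu>0$, let $\mathrm{loss}^\nu_k$ be (1) with $|F|$ replaced by $|F|_\nu=(|F|^2+\nu^2)^{1/2}$.

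**Theorem 4.** *Fix a second order model, one of whose features is a nonzero constant, and let $k\ge1+8.4\kappa$. For every sufficiently small step size, gradient descent in $W$ on $\mathrm{loss}^\nu_k$ converges. For almost every initialization, its limit satisfies (5) up to an additive $O(\sqrt\nu)$ as $\nu\to0$, with a constant depending on the model, $k$ and $h$. Theorem 3 and Corollary 1 hold for these limits if $\nu=\nu_M$ tends to zero fast enough.*

**Limitations.** We treat the squared loss, whereas the experiments of [2] use the absolute loss. Feature learning under plain weight decay is not covered, since model (C) relies on its penalty and its skip connection. Theorem 3 has no rate, and convergence in volume does not exclude small spurious components at finite $M$. We do not bound the training time or claim that twenty outputs are necessary.

## 6. Conclusions

For second order models, the dependence of SAL on its initialization comes from having a single output. With a constant number of outputs, every local minimum competes with the best scalar fit. In the fine-scale limit, every local minimum also signs a triangle soup, with an error controlled by the defects of the soup. The smallest sufficient number of outputs, and the behavior of the method on real scans, remain to be determined.

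## 7. Appendix: Proofs

### 7.1. Proof of Theorem 2

Fix $\theta\in[0,1]$. For a triple $w=(w_1,w_2,w_3)$ of unit vectors, put

$$
\bar w=\theta w_1+(1-\theta)w_2,\qquad T(w)=|\bar w-w_3|.
$$

Tensor products of triples are taken entry by entry. We claim

$$
T(u\otimes u)\le\sqrt8\,T(u),\qquad\sqrt{T(v\otimes w)}\le\sqrt{T(v)}+\sqrt{T(w)}. \tag{9}
$$

**The first inequality.** Let $q$ equal $u_1$ with probability $\theta$ and $u_2$ otherwise. Write $q=(1-p)u_3+\zeta$ with $\zeta\perp u_3$. Then $|\zeta|^2=2p-p^2$ and $T(u)^2=(\mathbb Ep)^2+|\mathbb E\zeta|^2$. Moreover,

$$
q\otimes q-u_3\otimes u_3=-|\zeta|^2u_3\otimes u_3+(1-p)(u_3\otimes\zeta+\zeta\otimes u_3)+\zeta\otimes\zeta.
$$

The terms lie in fixed orthogonal subspaces. Set $X=\mathbb E|\zeta|^2$ and $Y=\mathbb Ep^2$, so that $X+Y=2\mathbb Ep$. By Cauchy–Schwarz,

$$
\begin{aligned}
T(u\otimes u)^2&\le2X^2+2\big(|\mathbb E\zeta|+\sqrt{XY}\big)^2\\
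&\le2X^2+8|\mathbb E\zeta|^2+\tfrac83XY\\
&\le2(X+Y)^2+8|\mathbb E\zeta|^2=8T(u)^2.
\end{aligned}
$$

**The second inequality.** We have

$$
\overline{v\otimes w}=\bar v\otimes\bar w+\theta(1-\theta)(v_1-v_2)\otimes(w_1-w_2).
$$

Also $\theta(1-\theta)|v_1-v_2|^2=1-|\bar v|^2\le2T(v)$, and likewise for $w$. Since $|\bar v\otimes\bar w-v_3\otimes w_3|\le T(v)+T(w)$, we get
$$T(v\otimes w)\le T(v)+T(w)+2\sqrt{T(v)T(w)}.$$
This proves (9).

**Inserting the weights.** At a given $(x,y)$, write $\delta^2(hw)=\sum_i\alpha_iw_i$, with coefficients $h(x+y)$, $-2h(x)$, $h(x-y)$. Choose signs $s_i$ with $|\sum s_i\alpha_i|=\varrho$. Changing one of the numbers $s_i\alpha_i$ by $\varrho$ makes their sum zero. After a permutation, the resulting numbers are $\pm H(\theta,1-\theta,-1)$ for some $H\ge0$ and $\theta\in[0,1]$.

Put $w'_i=s_iw_i$. For every unit triple $w$,

$$
\big|\,|\delta^2(hw)|-HT(w')\,\big|\le\varrho.
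$$

Since $s_i^3=s_i$, we have $(v\otimes u\otimes u)'=v'\otimes u'\otimes u'$. Hence (9) gives

$$
|\delta^2(hv\otimes u\otimes u)|\le\varrho+\Big(\sqrt{|\delta^2(hv)|+\varrho}+8^{1/4}\sqrt{|\delta^2(hu)|+\varrho}\Big)^2.
$$

Squaring and applying Young's inequality proves (6), because $8<8.2$. ∎

### 7.2. Proof of Theorem 1

For a unit field $w$, put $E(w)=B(hw)$. Put also

$$
\Psi(W,u)=\mathbb E_D|W\phi-hu|^2+R(W).
$$

Then $\mathrm{loss}_k(W)=\min_u\Psi(W,u)$ and $E(u)=\min_W\Psi(W,u)$. The minimizer $W(U)$ in (2) is a bounded linear function of $U$. Moreover, $\mathrm{opt}$ is the minimum of $E$ over fields with values $\pm1$.

Call a pair $(W,u)$ *$\omega$-stable* if $\Psi(W,u)\le E(u)+\omega$ and, for every unit field $v$ in any dimension,

$$
(k-1)E(u)\le(k-2)E(v)+E(v\otimes u\otimes u)+\omega. \tag{10}
$$

**Local minima are $0$-stable.** Let $u=F/|F|$, with any fixed unit value where $F=0$. The convex function $\Psi(\cdot,u)$ lies above the loss and touches it at $W$. Hence $W=W(hu)$ and $\mathrm{loss}_k(W)=E(u)$.

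For a bounded field $\zeta\perp u$, let $u_t=(u+t\zeta)/|u+t\zeta|$. For small $t$,

$$
E(u_t)\ge\mathrm{loss}_k(W(hu_t))\ge\mathrm{loss}_k(W)=E(u).
$$

Since $u_t=u+t\zeta-\frac12t^2|\zeta|^2u+O(t^3)$, it follows that

$$
B(h\zeta)\ge B(hu,h|\zeta|^2u), \tag{11}
$$

where $B(\cdot,\cdot)$ is the associated bilinear form.

Sum (11) over $\zeta=v_j(e_i-u_iu)$ for all $i$ and $j$. The numbers $|\zeta|^2$ sum to $k-1$, so the right sides sum to $(k-1)E(u)$. The left sides sum to

$$
B\big(hv\otimes(I-u\otimes u)\big)=kE(v)-2E(v)+E(v\otimes u\otimes u).
$$

This is (10) with $\omega=0$.

**Stable pairs have low energy.** Define

$$
\begin{aligned}
E_0&=\beta\|h\|^2+aD_1(h),\\
e_w(x,y)&=a\,h(x)h(x+y)|\delta w|^2+c\,|\delta^2(hw)|^2,\\
\mathcal E(w)&=\mathbb E_y\int e_w\,dx,\qquad P=c\,\mathbb E_y\int\varrho^2\,dx.
\end{aligned}
$$

For unit fields, $|\delta(hw)|^2=|\delta h|^2+h(x)h(x+y)|\delta w|^2$. So by (4), the shifted energy $\bar E=E-E_0+\varsigma\|h\|^2$ satisfies

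$$
\mathcal E(w)\le\bar E(w)\le\kappa\mathcal E(w)+2\varsigma\|h\|^2. \tag{12}
$$

For $p,q\in[-1,1]$ we have $1-pq^2\le(1-p)+2(1-q)$. Therefore $|\delta(v\otimes u\otimes u)|^2\le|\delta v|^2+2|\delta u|^2$. Together with Theorem 2, this gives

$$
\mathcal E(v\otimes u\otimes u)\le8.2\,\mathcal E(u)+C(\mathcal E(v)+P).
$$

Inequality (10) is unchanged when $E$ is replaced by $\bar E$. Consequently

$$
(k-1-8.2\kappa)\bar E(u)\le(k-2)\bar E(v)+C\kappa(\bar E(v)+P)+2\varsigma\|h\|^2+\omega.
$$

The coefficient on the left is at least $(k-1)/42$. Dividing by it,

$$
\bar E(u)\le\bar E(v)+\frac{C\kappa}k\big(\bar E(v)+P+\varsigma\|h\|^2+\omega\big). \tag{13}
$$

Now take $v$ to be an optimal sign field. Then $\varrho\le|\delta^2(hv)|$, so
$$P\le\bar E(v)\le\mathrm{opt}+\varsigma\|h\|^2.$$
This proves (5), with an additive $O(\omega)$ for $\omega$-stable pairs. In the models of Proposition 1, $\mathrm{opt}\ge\eta^4\|h\|^2/C$, so $\varsigma\|h\|^2=O(\mathrm{opt})$. Finally, $1+8.4\cdot2.26<20$. ∎

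### 7.3. Proof of Theorem 3

Put $\varepsilon=M\eta$ and $g=\eta^3/M$. By (7),

$$
ar^2\eta^2=\Lambda g,\qquad a\eta^2\varepsilon=\eta^4/\varepsilon=g,\qquad r^2=\Lambda\varepsilon.
$$

Each of $\varepsilon^4$, $r\eta^3$, $a\eta^3$ and $\eta^4/r$ is $o(g)$. In this section $C$ depends only on $c$ and $\kappa$. Constants in $O(\cdot)$ may depend on all the fixed data.

The step $y$ has density $e^{-\sqrt2|y|/\eta}/(2\pi\eta^2|y|)$. In particular, $\mathbb Eyy^T=\eta^2I$ and $\Pr(|y|>\varepsilon)=O(e^{-M})$. The density is at least $\eta^{-3}/C$ on $|y|\le\eta$.

**Geometry of the soup.** Subdivide $\mathcal X$ so that triangles meet only along edges or at vertices. Let $\Sigma$ be the union of the edges. For any two distinct triangles, the larger of the distances from a point to them is at least a fixed multiple of its distance to $\Sigma$. So there is a constant $K$ such that, for small $t$:

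> **(G)** If $d(x)\le t$ and $\operatorname{dist}(x,\Sigma)>Kt$, then the part of $\mathcal X$ within $4t$ of $x$ is a flat disc in one triangle. Within $t$ of $x$, the function $d$ is the distance to its plane.

We also need, for any ball $\mathcal B$ of radius $t\le1$ and any $|y|\le1$,

$$
\int_{\mathcal B}|\delta^2h|^2=O(t^2|y|^3). \tag{14}
$$

To prove it, lift to $\mathbb R^3$. On a bounded set, $d=\min_jd_j$ for finitely many convex 1-Lipschitz functions, the distances to the triangles. The functions $G_j=d_j-r\psi(d_j/r)$ are also convex and 1-Lipschitz. Thus

$$
h=\sum_jd_j-\max_j\Big(G_j+\sum_{i\ne j}d_i\Big)
$$

is a difference of convex functions with Lipschitz constants $O(1)$. For each of them, the second difference is nonnegative and has integral $O(|y|^2)$ along any line parallel to $y$. Hence $\int_{\mathcal B}|\delta^2h|=O(t^2|y|^2)$. Since $|\delta^2h|\le2|y|$, (14) follows.

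**Lemma 1 (competitors).** *For every $v$ admitted in $J^*$ there are unit fields $v_M$ with $\mathcal E(v_M)\le CgJ(v)+o(g)$. Moreover, $P=o(g)$.*

*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,\pi/2]$, equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[1,\infty)$. Choose a unit normal $n$ on each triangle, pointing to the $+$ side. For $p$ in the triangle, put $j(p)=|v^+(p)+v^-(p)|$ and

$$
V_p(s)=\big(\sin^2\!\varphi(s)\,v^+(p)-\cos^2\!\varphi(s)\,v^-(p),\ \ j(p)\sin\varphi(s)\cos\varphi(s)\big).
$$

This is a unit vector, and $|V_p'|+|V_p''|\le Cj(p)$.

If $d(x)<\varepsilon$ and $\operatorname{dist}(x,\Sigma)>K\varepsilon$, write $x=p+tn$ and set $v_M(x)=\operatorname{sign}(t)V_p(t/\varepsilon)$. Elsewhere set $v_M=(v,0)$. Steps with $|y|>\varepsilon$ contribute $o(g)$, so assume $|y|\le\varepsilon$. There are three regions.

*Away from the soup: $d(x)>2\varepsilon$.* The segment from $x-y$ to $x+y$ misses $\mathcal X$, and $v_M=(v,0)$ on it. Since $h\le r$, the first term of $e_{v_M}$ contributes at most $\Lambda g\int|\nabla v|^2+o(g)$. Also
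$$|\delta^2(hv)|\le|\delta^2h|+O(|y|^2),\qquad\varrho\le|\delta^2h|.$$

If $d(x)>3r$, then $\delta^2h=0$. If $d(x)\le3r$ and $\operatorname{dist}(x,\Sigma)>3Kr$, then (G) gives $\delta^2h=O(|y|^2/r)$, on a set of volume $O(r)$. The remaining points are covered by $O(1/r)$ balls of radius $O(r)$, to which (14) applies. The second differences therefore contribute $O(\eta^4/r+r\eta^3)=o(g)$.

*Near an edge: $d(x)\le2\varepsilon$ and $\operatorname{dist}(x,\Sigma)\le3K\varepsilon$.* The volume and the integrands are both $O(\varepsilon^2)$. The contribution is $o(g)$.

*Near a face: the remaining points.* Write $x=p+tn$. By (G), $h$ is the absolute value of the height at all three points, so $\varrho=0$. At any of the three points, of height $t'$, we have

$$
v_M=\operatorname{sign}(t')V_p(t'/\varepsilon)+O(\varepsilon),\qquad hv_M=t'V_p(t'/\varepsilon)+O(\varepsilon^2).
$$

Hence $|\delta^2(hv_M)|\le Cj(p)|y|^2/\varepsilon+O(\varepsilon^2)$.

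If $x$ and $x+y$ are on the same side, then $h(x)h(x+y)|\delta v_M|^2\le Cj(p)^2|y|^2+O(\varepsilon^4)$. Otherwise this quantity is at most $4|y|^2$, and $|t|\le|y|$. Integrating over $|t|\le2\varepsilon$ gives

$$
C(\eta^4/\varepsilon+a\eta^2\varepsilon)\int_{\mathcal X}j^2+O(\varepsilon^5+a\eta^3)\le Cg\int_{\mathcal X}j^2+o(g).\qquad∎
$$

**Lemma 2 (compactness).** *Let $u_M$ be unit fields in $\mathbb R^k$ with $\limsup\mathcal E(u_M)/g=I<\infty$. They are precompact in $L^2$. Every limit $u$ is a unit field in $H^1(\mathbb T\setminus\mathcal X)$ with $J(u)\le CI$.*

*Proof. The volume term.* We argue as in [6]. Let $\bar u_M$ be a mollification of $u_M$ at radius $\eta$. Pointwise,

$$
|\bar u_M-u_M|+\eta|\nabla\bar u_M|\le C\,\mathbb E_y\big[1_{|y|\le\eta}|\delta u_M|\big]. \tag{15}
$$

For $d(x)>3r$ and $|y|\le\eta$ we have $h(x)=h(x+y)=r$. Squaring (15) and integrating gives

$$
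\int_{d>3r}\big(\eta^{-2}|\bar u_M-u_M|^2+|\nabla\bar u_M|^2\big)\le\frac{C\mathcal E(u_M)}{\Lambda g}.
$$

Rellich's theorem on compact subsets of $\mathbb T\setminus\mathcal X$, together with $|u_M|=1$, gives precompactness. Lower semicontinuity gives $\Lambda\int|\nabla u|^2\le CI$. Pass to a subsequence converging to $u$.

*The surface term.* Take a compact subtriangle $\Phi$ in the interior of each triangle. Choose pairwise disjoint neighborhoods $O_\Phi$ on which $d$ is the distance to the corresponding plane. Fix $L\in(0,\Lambda]$ so small that $O_\Phi$ contains the $2L$-neighborhood of $\Phi$. Put $N=\lfloor L/\eta\rfloor$.

The steps with $|y|\le\eta$ and $b:=y\cdot n\ge\eta/2$ have a fixed positive probability. So we can choose such a step with

$$
\int_{O_\Phi}e_{u_M}(x,y)\,dx\le C\mathcal E_\Phi,
$$

where $\mathcal E_\Phi$ is the part of $\mathcal E(u_M)$ coming from $x\in O_\Phi$.

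Let $x=p+tn$ with $p\in\Phi$ and $0<t<b$. Write $w_i$, $h_i$, $e_i$ for the values of $u_M$, $h$, $e_{u_M}(\cdot,y)$ at $x+iy$, and put $U_i=h_iw_i$. Then $h_0=t$ and $h_{\pm M}=Mb\pm t$. Moreover,

$$
U_M-2U_0+U_{-M}=\sum_{|i|<M}(M-|i|)(U_{i+1}-2U_i+U_{i-1}).
$$

The left side differs from $Mb(w_M+w_{-M})$ by at most $4b$. Cauchy–Schwarz therefore gives

$$
|w_M+w_{-M}|^2\le\frac{CM}{\eta^2}\sum_{|i|<M}e_i+\frac C{M^2}.
$$

By concavity of $\psi$, we have $h_{\pm i}\ge\min((i-1)\eta/4,\,r)$. Hence

$$
\sum_{i=M}^{N-1}\frac1{h_ih_{i+1}}\le\frac C{M\eta^2}+\frac N{r^2}\le\frac C{M\eta^2},
$$

and the same holds on the negative side. Since $a=M^{-2}$, another application of Cauchy–Schwarz bounds $|w_{\pm l}-w_{\pm M}|^2$ by $CM\eta^{-2}\sum_{|i|\le N}e_i$, for $M\le l\le N$. Thus

$$
|w_l+w_{-l}|^2\le\frac{CM}{\eta^2}\sum_{|i|\le N}e_i+\frac C{M^2}. \tag{16}
$$

Integrate (16) over $p\in\Phi$, and average over $t\in(0,b)$ and $M\le l\le N$. The translates of the slab $\{p+tn\}$ by multiples of $y$ are disjoint. So the right side becomes at most $C\mathcal E_\Phi/g+o(1)$.

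On the left we may replace $u_M$ by $u$. By the same disjointness, the error is $O(\|u_M-u\|/L)=o(1)$. The points $x\pm ly$ have the form $p+q$, with $\pm q\cdot n\ge|q|/4$ and $|q|\le2L$. Integration along segments gives

$$
\int_\Phi|u(p+q)-u^\pm(p)|^2dp\le4|q|\int|\nabla u|^2=O(L).
$$

Therefore
$$\int_\Phi|u^++u^-|^2\le C\mathcal E_\Phi/g+O(L)+o(1).$$
Sum over the triangles. Let $M\to\infty$, then $L\to0$, and finally let the sets $\Phi$ exhaust the triangles. ∎

**Completion of the proof.** By Section 7.2, each local minimum belongs to a $0$-stable pair $(W_M,u_M)$ for the target $\tilde h$. Uniformly over unit fields $w$,

$$
|B(\tilde hw)-B(hw)|=O(r\eta^3)=o(g).
$$

So (10) holds for $h$ with $\omega=o(g)$. Apply (13) with the competitor $v_M$. By (12) and Lemma 1,

$$
\mathcal E(u_M)\le CgJ(v)+o(g)
$$

for every admissible $v$. Lemma 2 now gives the conclusions for $u_M$. Finally,

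$$
\mu_-\|F_M-\tilde hu_M\|^2\le E_0+O(g)=O(\beta r^2+a\eta^2+g)=o(r^2),
$$

and $\tilde h/r\to1$ in $L^2$. Hence $\|F_M/r-u_M\|\to0$. The same proof applies to $o(g)$-stable pairs. ∎

### 7.4. Proof of Corollary 1

(i) The field $v=\sigma$ shows that $J^*=0$. So for any limit $u$, the field $\sigma u$ has zero gradient off $\mathcal X$ and equal traces across it. It is therefore constant on $\mathbb T$. Precompactness gives the claim for the whole sequence.

(ii) By Fubini's theorem, almost surely $z\cdot u\ne0$ almost everywhere. Hence $\{f_M<0\}$ converges in volume to $\{z\cdot u<0\}$.

Approximate $\operatorname{sign}(z\cdot u)$ by $\chi_t=\max(-1,\min(1,z\cdot u/t))$. Since $\partial_iu\perp u$, the Gaussian variables $z\cdot u$ and $z^T\nabla u$ are independent. Thus

$$
\mathbb E|\nabla\chi_t|=t^{-1}\Pr(|z\cdot u|<t)\,\mathbb E|z^T\nabla u|\le|\nabla u|.
$$

By lower semicontinuity and Fatou's lemma, the expected variation of $\operatorname{sign}(z\cdot u)$ off $\mathcal X$ is at most $\int|\nabla u|\le\sqrt{J(u)/\Lambda}$. Crossing the triangles adds at most $2A$. This proves finite perimeter and the second estimate.

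Up to a null set, a point of $\mathcal X$ lies in $\Gamma$ when $z\cdot u^+$ and $z\cdot u^-$ have opposite signs. This fails with probability
$$\angle(u^+,-u^-)/\pi\le|u^++u^-|/2.$$
Cauchy–Schwarz gives the first estimate.

(iii) By mollifying a maximum of radial cutoffs, we obtain a smooth $\vartheta:\mathbb T\to[0,\pi/2]$ with $\int|\nabla\vartheta|^2\le C\sum\rho_j$. It equals $\pi/2$ on the balls $\mathcal B_j$ and vanishes outside the doubled balls.

The field $v=(\sigma\cos\vartheta,\sin\vartheta)$ is admissible, because $\cos\vartheta=0$ near $\mathcal S\setminus\mathcal X$. It satisfies $|\nabla v|=|\nabla\vartheta|$, and $v^++v^-=0$ on $\mathcal S$ outside the doubled balls. So $J^*\le C\,\mathrm{def}$. Since $\mathrm{Area}(\mathcal X\triangle\mathcal S)\le\mathrm{def}$, the claim follows from (ii). ∎

### 7.5. Proof of Proposition 2

There are finitely many labelings $s$. Unless $d(x)\le|y|$, we have $\delta s=0$ and $|\delta^2(hs)|=|\delta^2h|$. On the set $d\le|y|$, of volume $O(|y|)$, the integrands are $O(|y|^2)$. With (14), this gives $\mathcal E(s)=O(\eta^3)$.

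So for a suitable constant $C_1$, the compact set

$$
\mathcal W=\{W:\mathrm{loss}_1(W)\le E_0+C_1\eta^3\}
$$

contains $W(\tilde hs)$ for every $s$. The corresponding functions satisfy $\|f/r-s\|\to0$, since $E_0+C_1\eta^3=o(r^2)$.

Now take any $W\in\mathcal W$ and put $u=\operatorname{sign}f$. Then $\mathcal E(u)=O(\eta^3)$ and $\|f/r-u\|=o(1)$. For signs, $|\delta u|^2=2|\delta u|$. Integrating (15) without squaring gives

$$
\int_{d>3r}\big(\eta^{-1}|\bar u-u|+|\nabla\bar u|\big)=O\Big(\frac{\eta^3}{ar^2\eta}\Big)=O(M\eta)\to0.
$$

By the compact embedding of $W^{1,1}$ into $L^1$ on smooth subdomains, any sequence of such $u$ has a subsequence converging to a labeling. Thus $f/r$ is within $o(1)$ of a labeling, uniformly on $\mathcal W$.

For large $M$, the set $\mathcal W$ therefore splits into disjoint nonempty compact pieces, one for each labeling. A minimizer of the loss on a piece is a local minimum, because every nearby point lies either in that piece or outside $\mathcal W$. ∎

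### 7.6. Proof of Theorem 4

The smoothed loss is real analytic and coercive, and its Hessian is bounded by some constant $H$. Take a step size below $1/H$. We use two known facts. Bounded gradient descent iterates of an analytic function converge to a critical point [1]. The initializations that converge to a critical point with a negative Hessian eigenvalue form a null set [12].

It remains to show that a critical point $W$ with positive semidefinite Hessian belongs to an $O(\sqrt\nu)$-stable pair. Put $\hat u=(\tilde u,u_0)=(F,\nu)/|F|_\nu$, and let $u=F/|F|$ as before.

Test the Hessian by adding a constant to the $i$-th output. This gives

$$
\mathbb E_D\frac h{|F|_\nu}(1-\tilde u_i^2)=O(1).
$$

Summing over $i\le k$ gives $\mathbb E_D\,h/|F|_\nu=O(1)$. Since $u_0^2\le\nu/|F|_\nu$ and $|\hat u-(u,0)|\le\sqrt2\,u_0$, we obtain

$$
\|h(\hat u-(u,0))\|=O(\sqrt\nu). \tag{17}
$$

The smoothed loss is the minimum, over unit fields $\hat u$ in $\mathbb R^{k+1}$, of
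$$\mathbb E_D|(F,\nu)-h\hat u|^2+R(W).$$
As in Section 7.2, criticality gives $W=W(h\tilde u)$. Along the paths used there, the loss now decreases by at most $o(t^2)$. With $\hat B(U,U_0)=B(U)+\mathbb E_DU_0^2$, the analogue of (11) is

$$
\hat B(h\zeta)+\nu\,\mathbb E_D\big[h|\zeta|^2u_0\big]\ge\hat B(h\hat u,h|\zeta|^2\hat u).
$$

Sum this over $\zeta=v_j(e_i-\hat u_i\hat u)$ for $i\le k$ and all $j$. By (17), replacing $\hat u$ with $(u,0)$ changes the sum by $O(\sqrt\nu)$, uniformly in $v$. This gives (10) with $\omega=O(\sqrt\nu)$. Also $\Psi(W,u)\le E(u)+O(\sqrt\nu)$, by (17) and $W=W(h\tilde u)$.

Sections 7.2–7.4 now apply. For the last two, choose $\nu_M$ so that $\omega=o(g)$. ∎

### 7.7. Proof of Proposition 1

Put $\tau=\eta^2|\xi|^2$. Since $\mathbb E\cos(\xi\cdot y)=(1+\tau/2)^{-1}$, the forms $D_1$ and $D_2$ have Fourier multipliers

$$
p_1=\frac\tau{1+\tau/2},\qquad p_2=\frac{6\tau^2}{1+5\tau/2+\tau^2}.
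$$

In particular,

$$
\frac{p_2}6\le\frac{\tau^2}{1+\tau^2}\le\frac94\cdot\frac{p_2}6. \tag{18}
$$

Consider regression over $H^2(\mathbb T)$, with a constant weight $\mu$ in the data term and a penalty with multiplier $S$. Then $B$ has multiplier $\mu S/(\mu+S)$. If $S=ap_1+\gamma\tau^2$, with $\gamma$ between positive constants, then

$$
\frac{\mu S}{\mu+S}-ap_1=\frac{\mu\gamma\tau^2-a^2p_1^2-a\gamma p_1\tau^2}{\mu+ap_1+\gamma\tau^2}=(1+O(a))\frac{\mu\gamma\tau^2}{\mu+\gamma\tau^2}. \tag{19}
$$

Here we used $p_1\le\min(\tau,2)$. Adding $O(\eta^4)$ to $S$ changes the multiplier by $O(\eta^4)$. So does restricting the model to $|\xi|\le\eta^{-2}$, since $\tau^2\ge\eta^{-4}$ at the other frequencies.

**(A)** Before truncation, the multiplier of $B$ is

$$
\frac\lambda{1+\lambda}+\frac1{1+\lambda}\cdot\frac{a'\tau+\tau^2}{1+a'\tau+\tau^2},\qquad a'=(1+\lambda)a.
$$

Take $\beta=\lambda/(1+\lambda)\le a^2$. We have $a'\tau+\tau^2=a'p_1+\gamma\tau^2$ with $\gamma=1+a'/(2+\tau)$. So (18) and (19) give (4) with $\kappa=9/4+O(a_0)$. This is at most $2.26$ for small $a_0$.

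**(C)** The form $B$ increases with the density and decreases as the feature space grows. It is therefore at least the form for $H^2$ with weight $\mu_-$. It is at most the form for the Fourier modes with weight $\mu_+$. Apply (18) and (19) to both, with $\gamma=1$ and $\beta=0$. When $\mu_\pm=1$ we again get $\kappa=9/4+O(a_0)$.

**(B)** By [8, Theorem 1], the limiting tangent kernel and the Laplace kernel have the same reproducing kernel Hilbert space on the unit sphere. The Laplace kernel on $\mathbb R^6$ has the space $H^{7/2}(\mathbb R^6)$. Its trace on the embedded three-dimensional torus is $H^2(\mathbb T)$. So the squared kernel norm is equivalent to $\|f\|^2+\|\Delta f\|^2$. Monotonicity, (18) and (19) give (4) at infinite width, with $\beta=0$.

For finite width, let $\mathcal K$ be the kernel operator and $\mu$ multiplication by the density. Let $\mathcal A^2$ be the sum of $\mu$ and the operator of the form $aD_1$, with $\mathcal A$ positive. Solving (2) shows that the operator of $B$ is

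$$
\mu-\mu\mathcal A^{-1}\big[I-\eta^4(\eta^4+\mathcal A\mathcal K\mathcal A)^{-1}\big]\mathcal A^{-1}\mu.
$$

By the resolvent identity, changing $\mathcal K$ by $\eta^8$ changes this operator by $O(\eta^4)$.

Finally, in all three models $R(W)\ge\eta^4\|F\|^2/C$. This implies $B(U)\ge\eta^4\|U\|^2/C$, after enlarging $C$. ∎
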